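# On the Speedup from Relaxing a Marginal Constraint: Tight Complexity of Semi-Relaxed Sinkhorn

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Semi-Relaxed Sinkhorn (SR–Sinkhorn) algorithm replaces one marginal constraint of entropic optimal transport by a KL penalty of weight $\tau$. The resulting *marginal constraint gap* is usually regarded as the price of relaxation. This paper asks whether relaxing the constraint can instead be the faster way to satisfy it. It can, when every entry of the marginal must have relative error at most $\delta$. Let $D$ bound the range of the rescaled dual variable, and let $\Lambda$ be the smaller of $D$ and the logarithm of the inverse smallest weight. For $\delta$ not exponentially small in $\Lambda$, we determine the worst-case number of iterations, up to absolute constants, for every $\tau$ whose worst-case bias is at most $\delta/2$. The unrelaxed Sinkhorn algorithm needs $\Theta(D\sqrt\Lambda/\delta)$ iterations, and the best fixed $\tau$ needs $\Theta(D\log\Lambda/\delta)$. A growing $\tau$ needs $\Theta(D/\delta)$, which no schedule improves. In the dimension-free setting, relaxation therefore lowers the complexity from $D^{3/2}/\delta$ to $D/\delta$.

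## 1 Introduction

Entropy-regularized optimal transport (OT) is usually solved by the Sinkhorn algorithm, which rescales the rows and columns of a positive matrix in turn [1, 2]. The semi-relaxed OT (SROT) problem keeps the column constraint and only penalizes violation of the row constraint [3, 4]. Its scaling algorithm, SR–Sinkhorn, damps the row update [4, 5].

Fukunaga and Kasai [6] studied how far the row sums of SR–Sinkhorn are from their target. Their bound on this marginal constraint gap has two terms. The first is a bias that vanishes as $\tau\to\infty$. The second decays geometrically, at a rate that tends to one as $\tau\to\infty$. Taken literally, the bound says that on a fixed budget one should *not* enforce the constraint exactly, even if meeting it is the only goal. This could be an artifact of the contraction argument, since the unrelaxed algorithm also converges. We therefore ask:

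> Can relaxing a marginal constraint reduce the number of iterations needed to meet it, and by how much?

In the $\ell_1$ norm there is little to gain, because the Sinkhorn algorithm already has rate $O(1/t)$ with a constant essentially linear in $D$ [7]. We consider the largest *relative* error of a row sum, which is the quantity controlled by the proofs in [6]. It is the relevant error when each row is a capacity or a conditional distribution of its own. For this error, relaxation does help.

| Relaxation parameter | $n\times n$, uniform weights, $\log n\le D$ | Dimension-free |
|---|---|---|
| $\tau=\infty$ (Sinkhorn) | $\Theta(D\sqrt{\log n}/\delta)$ | $\Theta(D^{3/2}/\delta)$ |
| best fixed $\tau$ | $\Theta(D\log\log n/\delta)$ | $\Theta(D\log D/\delta)$ |
| best schedule $(\tau_t)$ | $\Theta(D/\delta)$ | $\Theta(D/\delta)$ |

**Our contributions.**

**(i) An upper bound that is uniform in $\tau$.** The contraction bounds of [4, 6, 8] diverge as $\tau\to\infty$. The Hilbert-metric bound of Franklin and Lorenz [9] for $\tau=\infty$ is exponential in $D$. The polynomial bounds for $\tau=\infty$ concern the $\ell_2$, $\ell_1$ or KL error [10, 11, 7, 12, 13]. Converting them to relative error loses a power of the smallest weight. For example, [10] gives $O(D\sqrt n/\delta)$ for uniform weights. He [14, 15] obtains logarithmic dependence on the accuracy under a structural or spectral assumption. With no such assumption, we replace $\sqrt n$ by $\sqrt{\min\{\log n,D\}}$ and quantify the further gain from a finite $\tau$.

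**(ii) A matching lower bound.** Dependence on $1/\delta$ and on $D$ is known to be necessary for the Sinkhorn algorithm [10, 15]. We prove that the additional factor $\sqrt\Lambda$ is necessary too, and that our dependence on $\tau$ is tight. The hard instances are square and have uniform weights. To our knowledge, this is the first proof that relaxing the constraint can meet it faster than enforcing it.

**(iii) The optimal schedule.** Chizat [16] showed that annealing the entropy parameter implicitly relaxes a marginal constraint, and treated this as an error to be removed. We observe that increasing $\tau$ at fixed entropy parameter gives a Halpern iteration [17]. The argument of Sabach and Shtern [18], applied to value iteration in [19], then yields $O(D/\delta)$ directly. We show that no schedule does better. The main technical work of the paper lies in (i) and (ii).

**Sections 2** and **3** describe the problem and the algorithm. **Section 4** states the results, and the supplementary material contains the longer proofs. The paper is purely theoretical.

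## 2 Preliminaries

Exponentials, logarithms, products, quotients, maxima and inequalities of vectors are entrywise. A scalar added to a vector is added to each entry. We write $x_+=\max\{x,0\}$ and $\operatorname{osc}x=\max_ix_i-\min_ix_i$. The norm $\|\cdot\|_\infty$ is the largest absolute entry. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute.

### 2.1 Semi-relaxed optimal transport

Let $a\in\mathbb R^m$ and $b\in\mathbb R^n$ be positive probability vectors, let $C\in\mathbb R_+^{m\times n}$, and let $\eta>0$. The entropic SROT problem is

$$\min_{T\ge0,\;T^\top\mathbf 1=b}\ \langle C,T\rangle+\tau\,\mathrm{KL}(T\mathbf 1,a)+\eta\sum_{i,j}T_{ij}(\log T_{ij}-1).$$

We allow $\tau=\infty$, which imposes $T\mathbf 1=a$. We put

$$\gamma=\frac{\tau}{\tau+\eta},\qquad\rho=1-\gamma,\qquad K=e^{-C/\eta}.$$

### 2.2 Class of instances

As in [6], let $U=\|C\|_\infty+\eta\log(a_{\max}/a_{\min})$. For $D\ge1$ and $L\in[1,\infty]$, let $\mathcal I(D,L)$ be the set of instances, of any size, with

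$$U/\eta\le D,\qquad\min\{a_{\min},b_{\min}\}\ge e^{-L}.$$

Throughout, $\Lambda=\min\{D,L\}$. Uniform $n\times n$ instances correspond to $L=\log n$, and the dimension-free setting to $L=\infty$.

## 3 SR–Sinkhorn algorithm

Define

$$X(y)=\log a-\log(Ke^y),\qquad Y(x)=\log b-\log(K^\top e^x),\qquad S=X\circ Y.$$

Starting from $y_0=0$, round $t\ge1$ of SR–Sinkhorn computes

$$x_t=\gamma X(y_{t-1}),\qquad y_t=Y(x_t).$$

This is the algorithm of [4, 6], with one round equal to two of their updates and with the dual variables divided by $\eta$.

The matrix $\operatorname{diag}(e^x)K\operatorname{diag}(e^{Y(x)})$ has column sums $b$. Denote its row sums by $r(x)$. Then

$$S(x)=x-\log(r(x)/a),\qquad x_{t+1}=\gamma S(x_t).$$

The maps $X$ and $Y$ reverse order, and adding a constant to the argument subtracts it from the value. Hence they are nonexpansive for both $\|\cdot\|_\infty$ and $\operatorname{osc}$. Any two entries of $Ke^y$ have ratio at most $e^{\|C\|_\infty/\eta}$, so

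$$\operatorname{osc}X(y)\le D\quad\text{for all }y. \tag{1}$$

## 4 Main results

**Definition 4.1** (relative marginal constraint gap). The gap after round $t$ is $G_t=\operatorname{osc}\log(r(x_t)/a)$.

Both $r(x_t)$ and $a$ are probability vectors. Hence $G_t/2\le\|\log(r(x_t)/a)\|_\infty\le G_t$.

Put $g_t=x_{t+1}-x_t$. The identity $g_t=-\log(r(x_t)/a)-\rho S(x_t)$, together with (1) and nonexpansiveness, gives

$$|G_t-\operatorname{osc}g_t|\le\rho D,\qquad\operatorname{osc}g_{t+1}\le\gamma\operatorname{osc}g_t,\qquad\|g_{t+1}\|_\infty\le\gamma\|g_t\|_\infty. \tag{2}$$

The term $\rho D$ is the bias in [6], and it is attained. Indeed, a uniform $2\times2$ instance whose rows have constant costs $0$ and $\eta D$ has $G_t=\rho D$ for all $t$. Accuracy $\delta$ therefore requires $\rho D\le\delta$.

The complexity turns out to be

$$N_*(\delta,\tau)=\frac1\rho\log\Big(1+\frac{\rho D\sqrt\Lambda}{\delta}\Big),\qquad N_*(\delta,\infty)=\frac{D\sqrt\Lambda}{\delta}.$$

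Write $\kappa=\rho D\sqrt\Lambda/\delta$. If $\rho D\le\delta$, then $\kappa\le\sqrt\Lambda$. The function $\log(1+\kappa)/\kappa$ is decreasing and lies between $(1+\kappa)^{-1}$ and $(1+\kappa)^{-1/2}$. Therefore

$$\max\Big\{\frac D\delta\log(1+\sqrt\Lambda),\ \frac{D\sqrt\Lambda}{\delta(1+\kappa)}\Big\}\le N_*\le\frac{D\sqrt\Lambda}{\delta\sqrt{1+\kappa}}. \tag{3}$$

### 4.1 Upper bound on the marginal constraint gap

**Theorem 4.2** (convergence rate, uniform in $\tau$). *There is an absolute constant $c_1$ with the following property. Let $\rho D\le1$, let $v>0$, and let $s\ge0$ be an integer. Every instance of $\mathcal I(D,L)$ satisfies*

$$G_t\le\rho D+2v\gamma^s\qquad\text{for all }t\ge s+c_1D\Big(\frac{\sqrt\Lambda}{v}+\log(2\Lambda)\Big).$$

**Corollary 4.3** (stopping iteration bound). *If $0<\delta\le1$ and $\rho D\le\delta/2$, then $G_t\le\delta$ from round $O(N_*(\delta,\tau))$ onward.*

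*Proof.* Take $v=\delta(1+\kappa)/4$ and $s=\lceil N_*\rceil$. Then $\gamma^s\le1/(1+\kappa)$, so $2v\gamma^s\le\delta/2$. By (3), both $D\sqrt\Lambda/v$ and $D\log(2\Lambda)$ are $O(N_*)$. ∎

Theorem 4.2 rests on two lemmas, proved in Section A. Both assume $\rho D\le1$.

**Lemma 4.4.** *After a shift of the iterates that preserves the recursion for $t\ge1$ and every $G_t$, both $z=x$ and $z=y$ satisfy $\|z_{t+1}-z_t\|_\infty\le3\Lambda$ for $t\ge2$.*

**Lemma 4.5.** *Let $z$ be either shifted sequence, and let $t_0\ge2$. If $z_{t+1}-z_t\le v$ for all $t\ge t_0$, then $z_{t+1}-z_t\le v/2$ for all $t\ge t_0+O(D\sqrt\Lambda/v+D)$.*

*Proof of Theorem 4.2.* Start from Lemma 4.4 and apply Lemma 4.5 until the increments of both sequences are at most $v$. The terms containing $\sqrt\Lambda$ form a geometric series with sum $O(D\sqrt\Lambda/v)$. The number of halvings is $O(\log(2\Lambda)+1/v)$. The total number of rounds is thus $O(D\sqrt\Lambda/v+D\log(2\Lambda))$.

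Since $X$ reverses order, $y_t-y_{t-1}\le v$ implies $g_t\ge-v$. One round later we therefore have $\|g_t\|_\infty\le v$, and (2) finishes the proof. ∎

**Remark.** An estimate in a weighted $\ell_2$ norm says little about rows of small weight unless it is exponentially small. Lemma 4.5 obtains exponential decay for the amount by which the *future trajectory* of a coordinate rises above a straight line. Iterating such truncations is in the spirit of De Giorgi's method. We lower a family of lines through $\lceil\Lambda\rceil$ steps of a discrete heat equation, which is the source of the factor $\sqrt\Lambda$.

### 4.2 Lower bound and tight complexity

Below, $\Lambda_0$ is a sufficiently large absolute constant.

**Theorem 4.6** (lower bound on the gap). *There is an absolute constant $c_2>0$ with the following property. Let $\Lambda\ge\Lambda_0$, let $t$ be an integer with $D\le t\le e^{\Lambda/20}$, and put $E=D\sqrt\Lambda/t$. Some square instance of $\mathcal I(D,L)$ with uniform weights satisfies*

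$$G_s\ge c_2\,\gamma^t\min\{E,E^{2/3}\}-2\rho D\qquad(1\le s\le t)$$

*for every $\tau$ with $\rho D\le1$.*

The proof is in Section B.

**Corollary 4.7** (tight complexity). *Let $\Lambda\ge\Lambda_0$, $De^{-\Lambda/30}\le\delta\le1$ and $\rho D\le\delta/2$. The worst case over $\mathcal I(D,L)$ of the first round with $G_t\le\delta$ is*

$$\Theta\big(N_*(\delta,\tau)\big).$$

*In particular, it is $\Theta(D\sqrt\Lambda/\delta)$ for $\tau=\infty$. Its minimum over all fixed $\tau$ is $\Theta(D\log\Lambda/\delta)$.*

*Proof.* Corollary 4.3 gives the upper bound. We prove the lower bound under the weaker condition $\rho D\le\delta$.

Let $t=\lceil cN_*\rceil$ for a small constant $c\le1/12$. For large $\Lambda_0$, (3) gives $D\le t\le2cN_*\le e^{\Lambda/20}$. Moreover,

$$\gamma^t\ge e^{-2\rho t}\ge(1+\kappa)^{-4c},\qquad\frac E\delta\ge\frac{\sqrt{1+\kappa}}{2c}\ge1.$$

Since $\delta\le1$, we have $\min\{E,E^{2/3}\}\ge\delta(E/\delta)^{2/3}$. Theorem 4.6 yields $G_s\ge c_2(2c)^{-2/3}\delta-2\delta$ for all $s\le t$. This exceeds $\delta$ when $c$ is small.

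For the last claim, any $\tau$ with $\rho D>\delta$ fails on the $2\times2$ example. Every other $\tau$ has $N_*=\Omega(D\log\Lambda/\delta)$ by (3), and $\rho D=\delta/2$ attains this order. ∎

**Remark.** In the hard instance, a marginal error travels along a chain of geometrically shrinking groups of rows. It crosses about $\Lambda$ groups while spreading over only about $\sqrt\Lambda$ of them. The same binomial effect underlies the $t^{-1/2}$ rate of averaged fixed-point iterations in general normed spaces [20]. Relaxation multiplies the travelling error by $\gamma$ in each round.

**Remark.** Some lower limit on $\delta$ is needed in Corollary 4.7, because convergence is linear for fixed $D$ [9]. The upper bounds have no such restriction. We have not optimized any constants.

### 4.3 Varying relaxation parameter

Now let round $t$ use $\tau_t\in(0,\infty]$, so that $x_t=\gamma_tX(y_{t-1})$ with $\gamma_t=\tau_t/(\tau_t+\eta)$.

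**Theorem 4.8** (optimal schedule).

*(a) With $\tau_t=\eta t/2$, every instance of $\mathcal I(D,L)$ satisfies $G_t\le6D/(t+1)$.*

*(b) Let $\Lambda\ge\Lambda_0$ and $De^{-\Lambda/30}\le\delta\le1$. Some square instance of $\mathcal I(D,L)$ with uniform weights has $G_t>\delta$ for all $t\le D/(8\delta)$, under every schedule.*

*Proof.* (a) We follow [18]. Put $X_t=X(y_{t-1})$ and $R_t=\operatorname{osc}(X_{t+1}-X_t)$. Here $\gamma_t=t/(t+2)$. By (1), $R_1\le2D$, and for $t\ge2$,

$$R_t\le\operatorname{osc}(x_t-x_{t-1})\le\frac{t-1}{t+1}R_{t-1}+\frac{2D}{(t+1)(t+2)}.$$

Induction gives $R_t\le4D/(t+1)$. Hence $G_t=\operatorname{osc}(X_{t+1}-\gamma_tX_t)\le R_t+2D/(t+2)\le6D/(t+1)$.

(b) Let $n$ be the largest power of two not exceeding $e^\Lambda$, and split the rows into two equal groups. Choose a multiple $\varphi$ of $1/n$ with $\log(\varphi/(1-\varphi))\in[2\delta,3\delta]$. A fraction $\varphi$ of the columns costs $\eta D$ for group 1 and $0$ for group 2. For the remaining columns these costs are exchanged.

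All column sums of $K$ are equal, so $y_0=Y(x_0)$ for a constant vector $x_0$. Let $d_t$ be the value of $x_t$ on group 1 minus its value on group 2, and let $r_1,r_2$ be the masses of the groups. Then $d_0=0$ and

$$d_{t+1}=\gamma_{t+1}\big(d_t+\log(r_2/r_1)\big).$$

While $0\le d_t\le D/2$, we have $|r_2-\varphi|\le e^{-D/2}$, and so $G_t=\log(r_2/r_1)\in(\delta,4\delta]$. By induction, $0\le d_t\le4\delta t$ and $G_t>\delta$ for all $t\le D/(8\delta)$. ∎

## 5 Conclusion

We have determined, up to absolute constants, how the relaxation parameter affects the worst-case time that SR–Sinkhorn needs to meet the relaxed constraint entrywise. Compared with the best schedule, exact enforcement loses a factor $\sqrt\Lambda$, and the best fixed relaxation loses a factor $\log\Lambda$. The corresponding question with both marginals relaxed is left open.

# Supplementary

- **Section A** proves Lemmas 4.4 and 4.5.
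- **Section B** proves Theorem 4.6.

Auxiliary symbols are local to each section.

## A Theoretical results about the upper bound

Throughout this section, $\rho D\le1$ and $H=2D$.

### A.1 Normalization and proof of Lemma 4.4

The map $\gamma S$ has a fixed point $x^*$. This follows from contraction if $\gamma<1$, and from the scalability of positive matrices [1] if $\gamma=1$. By (1), $\operatorname{osc}(x_1-x^*)\le2D$.

Replacing $(x_t,y_t)$ by $(x_t+\gamma^{t-1}c,\ y_t-\gamma^{t-1}c)$ preserves the recursion for $t\ge1$ and every $G_t$. This is the translation mode studied in [21]. We choose $c$ so that $\|x_1-x^*\|_\infty\le D$. Then $\|x_t-x^*\|_\infty\le D$ for all $t\ge1$.

Both $z=x$ and $z=y$ follow a recursion of the form

$$z_{t+1}=M(z_t),\qquad M(z)=\theta\big(z+\log p-\log\nabla\Phi(z)\big).$$

- For $z=x$, take $M=\gamma S$, $p=a$, $\theta=\gamma$ and $\Phi(x)=\sum_jb_j\log(K^\top e^x)_j$.
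- For $z=y$, take $M=Y\circ(\gamma X)$, $p=b$, $\theta=1$ and $\Phi(y)=\rho^{-1}\sum_ia_i^\gamma(Ke^y)_i^\rho$. If $\rho=0$, take $\Phi(y)=\sum_ia_i\log(Ke^y)_i$.

Define the weights $\omega_t=p\exp(-(1/\theta-1)z_{t+1})$.

**Lemma A.1.** *In both cases, the following hold for $s,t\ge2$.*

1. *$M$ preserves order, and $M(z+c)=M(z)+\gamma c$ for scalars $c$.*
2. *$\Phi$ is convex, and $\Phi(z+h)\le\Phi(z)+\langle\nabla\Phi(z),e^h-1\rangle$ for all $z,h$.*
3. *$\|z_s-z_t\|_\infty\le H$ and $\|z_{t+1}-z_t\|_\infty\le3\Lambda\gamma^{t-2}$.*
4. *$e^{-2}p\le\omega_t\le e^2p$ and $\omega_{t+1}\le\exp(3\Lambda\rho\gamma^{t-2})\,\omega_t$.*
5. *If $0\le Z\le H$, then $\|M(z_t+Z)-M(z_t)\|_\infty\le e^{4\Lambda}\langle p,Z^2\rangle^{1/2}$.*

Item 3 contains Lemma 4.4.

*Proof.* Item 1 follows from the properties of $X$ and $Y$. For item 2, log-sum-exp is convex, and so is the exponential of any positive multiple of it. Each $\Phi$ is also concave as a function of $e^z$, which gives the stated inequality.

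For item 3, consider the vector $\rho S(x^*)=\log(a/r(x^*))$. It has a nonnegative entry, a nonpositive entry, and oscillation at most $\rho D\le1$. Therefore

$$\|\rho S(x_t)\|_\infty\le1+\rho\|x_t-x^*\|_\infty\le2\qquad(t\ge1). \tag{A.1}$$

Since $r(x_t)\le1$, it follows that $g_t\ge-L-2$. In the case $z=y$, the entries of $\nabla\Phi(y_t)$ sum to $\langle a,e^{-\rho S(x_t)}\rangle\le e^2$. Thus $y_{t+1}-y_t\ge-L-2$, which implies $g_{t+1}\le L+2$. We conclude that $\|g_2\|_\infty\le\min\{2D,L+2\}\le3\Lambda$. Item 3 now follows from (2) and the nonexpansiveness of $Y$.

Item 4 is trivial for $y$. For $x$ we have $\omega_t=ae^{-\rho S(x_t)}$, so it follows from (A.1) and item 3.

For item 5, the left side is at most $\|Z\|_\infty\le e^{L/2}\langle p,Z^2\rangle^{1/2}$. To obtain a bound in terms of $D$, consider the first of the two maps that compose $M$. Adding $Z$ to its argument decreases each output by $\log\langle\pi,e^Z\rangle$ for some probability vector $\pi$. Specifically:

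- for $z=x$, $\pi_i\propto K_{ij}e^{(x_t)_i}$;
- for $z=y$, $\pi_j\propto b_jK_{ij}/(K^\top e^{x_t})_j$.

In both cases $\operatorname{osc}\log(\pi/p)\le2D$, so $\pi\le e^{2D}p$. Hence

$$0\le\log\langle\pi,e^Z\rangle\le\langle\pi,e^Z-1\rangle\le e^{4D}\langle p,Z\rangle\le e^{4D}\langle p,Z^2\rangle^{1/2}.$$

The second map is nonexpansive. The smaller of the two bounds gives item 5. ∎

### A.2 Excess of a trajectory over a line

A *line* is a function $\lambda(\ell)=\lambda(0)+\nu\ell$ with $\lambda(0)\ge0$ and $\nu\ge0$. For a time $t\ge2$ and an integer lag $\ell\ge0$, put

$$f_\ell=z_{t+\ell}-z_t-\lambda(\ell),\qquad Z_t=\sup_{\ell\ge0}(f_\ell)_+.$$

We call the vector $Z_t$ the *excess* over $\lambda$ at time $t$. It satisfies $0\le Z_t\le H$.

Apply $M$ to the inequality $z_{t+\ell}\le z_t+Z_t+\lambda(\ell)$, and use $\gamma\lambda(\ell)\le\lambda(\ell)$. This gives

$$Z_{t+1}\le M(z_t+Z_t)-M(z_t). \tag{A.2}$$

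**Lemma A.2.** *Let $V\ge0$ be a vector, $P_1\ge1$ and $P_2\ge0$. Suppose that $f_\ell\le V$ for all but at most $P_1$ lags, and that $f_\ell\le V+P_2$ for all lags. Then, for any $P\ge6P_1+3P_2+4$,*

$$\langle\omega_t,Z_{t+1}^2\rangle\le\Big(1-\frac1P\Big)\langle\omega_t,Z_t^2\rangle+\frac3P\langle\omega_t,V^2\rangle.$$

*Proof.* Abbreviate $z=z_t$, $\omega=\omega_t$, $Z=Z_t$ and $Z'=Z_{t+1}$. Put

$$\alpha=z_{t+1}-z_t-\nu,\qquad w=(Z'-Z)_+,\qquad\Delta=\langle\omega,Z^2-Z'^2\rangle.$$

The definitions give $Z'=(\sup_{\ell\ge1}f_\ell-\alpha)_+$ and $f_0\le0$. Hence, in each coordinate,

$$Z'\le(Z-\alpha)_+,\quad\text{with equality if }Z>0. \tag{A.3}$$

Moreover, $\nabla\Phi(R)=p\exp(R-M(R)/\theta)$ for every $R$. Therefore

$$\nabla\Phi(z)=\omega e^{-\nu-\alpha},\qquad\nabla\Phi(R)\le\omega e^{R-M(R)}\quad\text{for }R\ge z. \tag{A.4}$$

**Step 1: $\langle\omega,w^2\rangle\le\Delta$.** Let $u=\log(\nabla\Phi(z)/\nabla\Phi(z+Z))$. By (A.2),

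$$Z+u=\big(M(z+Z)-M(z)\big)/\theta\ge Z'.$$

We use the standard proof of cocoercivity. By Lemma A.1(2),

$$\Phi(z)+\langle\nabla\Phi(z),Z+u\rangle\le\Phi(z+Z+u)\le\Phi(z+Z)+\langle\nabla\Phi(z)-\nabla\Phi(z+Z),\mathbf 1\rangle.$$

Add the same inequality with the points $z$ and $z+Z$ exchanged. The result is $\langle\nabla\Phi(z)-\nabla\Phi(z+Z),Z+u\rangle\le0$. By (A.4), this reads

$$\langle\omega,\Gamma\rangle\le0,\qquad\Gamma=e^{-\alpha}(1-e^{-u})(Z+u).$$

It remains to check that $2\Gamma\ge Z'^2-Z^2+w^2$ in each coordinate.

- If $w>0$, then $\alpha\le-w$ and $u\ge w$. So $\Gamma\ge(e^w-1)Z'\ge wZ'$, and $2wZ'=Z'^2-Z^2+w^2$.
- If $w=0$ and $u\ge0$, then $\Gamma\ge0$ and $Z'\le Z$.
- If $u<0$, then $w=0$ and $Z>0$, and (A.3) gives $\alpha\ge Z-Z'\ge-u$. So $\Gamma\ge-(1-e^u)(Z+u)\ge u(Z+u)$. Finally, $2u(Z+u)\ge(Z+u)^2-Z^2\ge Z'^2-Z^2$.

In particular, $\Delta\ge0$.

**Step 2: descent along the running maximum.** Let $Z^{(\ell)}=\max\{0,f_0,\dots,f_\ell\}$. These vectors increase from $0$ to $Z$. The point $R_\ell=z+Z^{(\ell)}$ dominates both $z$ and $z_{t+\ell}-\lambda(\ell)$. Therefore

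$$M(R_\ell)\ge z+\nu+\max\{\alpha,f_{\ell+1}\}.$$

In each coordinate, define $\hat s=Z^{(\ell+1)}$ for $s\in[Z^{(\ell)},Z^{(\ell+1)})$. Whenever this interval is nonempty, $\hat s=f_{\ell+1}$. Lemma A.1(2) and (A.4) give

$$\Phi(R_{\ell+1})-\Phi(R_\ell)\le e^{-\nu}\Big\langle\omega,\int_{Z^{(\ell)}}^{Z^{(\ell+1)}}e^{s-\max\{\alpha,\hat s\}}\,ds\Big\rangle.$$

Sum over $\ell$, and compare with the convexity bound $\Phi(z+Z)-\Phi(z)\ge\langle\nabla\Phi(z),Z\rangle$. We obtain

$$\langle\omega,I\rangle\ge0,\qquad I=\int_0^Z\big(e^{s-\max\{\alpha,\hat s\}}-e^{-\alpha}\big)\,ds.$$

Put $\bar\alpha=\min\{\alpha_+,Z\}$. By (A.3), $Z-\bar\alpha=\min\{Z,Z'\}$. Define

$$\Psi=\int_{\bar\alpha}^Z(1-e^{s-\hat s})\,ds.$$

If $\alpha\ge0$, then $Z'=Z-\bar\alpha$, and $\bar\alpha=\alpha$ unless $Z'=0$. Hence

$$I+\Psi\le\int_0^{\bar\alpha}(e^{s-\alpha}-e^{-\alpha})\,ds+Z'(1-e^{-\alpha})\le\frac{\bar\alpha^2}2+Z'\bar\alpha=\frac{Z^2-Z'^2}2.$$

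If $\alpha<0$, then $Z'=Z+w$ with $w\le-\alpha$. Hence

$$I+\Psi=Z(1-e^{-\alpha})\le-wZ=\frac{Z^2-Z'^2+w^2}2.$$

Together with Step 1, these two bounds give $\langle\omega,\Psi\rangle\le\Delta$.

**Step 3: a lower bound on $\Psi$.** In a fixed coordinate, put $\xi=(\min\{Z,Z'\}-V)_+$, so that $\xi\le P_2$. Suppose $\xi>0$. The interval $(\max\{\bar\alpha,V\},Z)$ has length at least $\xi$, and $\hat s$ takes at most $P_1$ values on it.

A piece of length $h$ on which $\hat s$ is constant contributes $\psi(h)=h-1+e^{-h}$ to $\Psi$. The function $\psi$ is convex and increasing on $[0,\infty)$, and $\psi(h)\ge h^2/(2+h)$. Jensen's inequality therefore gives

$$\xi^2\le(2P_1+P_2)\Psi.$$

This also holds when $\xi=0$.

Since $Z'\le V+\xi+w$, Steps 1 and 2 yield

$$\langle\omega,Z'^2\rangle\le3\langle\omega,V^2\rangle+3(2P_1+P_2+1)\Delta\le3\langle\omega,V^2\rangle+(P-1)\Delta.$$

Rearranging proves the lemma. ∎

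**Lemma A.3.** *Consider a family of lines arranged in levels $0,1,\dots$, and a time $t_0\ge2$. Suppose that at every time $t\ge t_0$, Lemma A.2 applies to each line with a common value of $P$ and with the following $V$:*

- *on level $0$, $V=0$;*
- *on level $k\ge1$, $V$ is the maximum of the excesses at time $t$ over at most two lines of level $k-1$.*

*If all excesses at time $t_0$ are at most $\bar Z$, then each line of level $k$ satisfies*

$$\|Z_{t_0+s+1}\|_\infty\le e^{8\Lambda}\,4^k\,\bar Z\,e^{-s/(4P)}\qquad(s\ge0).$$

*Proof.* Let $\Pi_s=\prod_{t=t_0}^{t_0+s-1}\exp(3\Lambda\rho\gamma^{t-2})$, which is at most $e^{3\Lambda}$. Let $Q_k(s)$ be the supremum of $\langle\omega_{t_0+s},Z_{t_0+s}^2\rangle/\Pi_s$ over the lines of level $k$, and set $Q_{-1}=0$. Lemmas A.1(4) and A.2 give

$$Q_k(0)\le e^2\bar Z^2,\qquad Q_k(s+1)\le\Big(1-\frac1P\Big)Q_k(s)+\frac6PQ_{k-1}(s).$$

Induction on $s$ shows that $Q_k(s)\le e^2\bar Z^2\,12^k(1-\frac1{2P})^s$. Consequently,

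$$\langle p,Z_{t_0+s}^2\rangle\le e^{4+3\Lambda}\,12^k\,\bar Z^2e^{-s/(2P)}.$$

Now apply (A.2) and Lemma A.1(5). ∎

### A.3 Proof of Lemma 4.5

**The lines.** Define $A(\ell)=H\big(1-(1-v\ell/H)_+^2\big)$ for real $\ell\ge0$, and extend it to an odd function. It is nondecreasing, it is concave on $[0,\infty)$, and its derivative is $(2v^2/H)$-Lipschitz. For $t\ge t_0$ and every lag $\ell$,

$$z_{t+\ell}-z_t\le\min\{v\ell,H\}\le A(\ell).$$

Let $h=8H/(v\sqrt\Lambda)$, which need not be an integer. For $j\in\mathbb Z$, put

$$A_{0,j}=A(jh),\qquad A_{k+1,j}=\tfrac12(A_{k,j-1}+A_{k,j+1}).$$

Each sequence $A_{k,\cdot}$ is odd and nondecreasing. Its second differences obey the same averaging rule and vanish at $j=0$. For $j\ge0$ they therefore lie in $[-\chi,0]$, where

$$\chi=2v^2h^2/H=128H/\Lambda.$$

For $j\ge0$, let $\lambda_{k,j}$ be the affine function through the two points $((j\pm1)h,\ A_{k,j\pm1})$. By monotonicity and concavity, it is a line in the sense of Section A.2. The slopes are nonincreasing in $j\ge0$, and consecutive slopes differ by at most $\chi/h$. We assign $\lambda_{k,j}$ to level $k$ and call $[(j-1)h,(j+1)h]$ its *window*.

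**The hypotheses of Lemma A.3.** We verify them with $P_1=2h+1$ and $P_2=2\chi$.

- Let $k=0$. For $\ell\ge0$, concavity gives $A\le\lambda_{0,j}$ outside the window. Inside it, $A\le\lambda_{0,j}+\chi$.
- Let $k\ge1$ and $j\ge1$. The line $\lambda_{k,j}$ meets $\lambda_{k-1,j\pm1}$ at $(j\pm1)h$, and its slope is the mean of their slopes. It therefore lies above $\lambda_{k-1,j-1}$ to the left of the window and above $\lambda_{k-1,j+1}$ to the right. Inside the window, $\lambda_{k-1,j-1}\le\lambda_{k,j}+2\chi$.
- Let $k\ge1$ and $j=0$. Then $\lambda_{k,0}=\lambda_{k-1,1}$.

Since $H/\Lambda\ge2$, we may take $P=O(h+H/\Lambda)$.

**The last level.** Let $k=\lceil\Lambda\rceil$, and let $\Sigma_k$ be a sum of $k$ independent random signs. Compare $A_{k,j}$, for $j\ge0$, with the solution of the same recursion started from $H\operatorname{sign}(j)$. This gives

$$A_{k,1}\le H\,\mathbb E\operatorname{sign}(1+\Sigma_k)=H\,\mathbb P(\Sigma_k\in\{0,1\})\le H/\sqrt k.$$

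Thus $\lambda_{k,0}(\ell)=A_{k,1}\ell/h\le v\ell/8$. Apply Lemma A.3 with $\bar Z=H$. After $O(P\Lambda)=O(H\sqrt\Lambda/v+H)$ rounds, and at all later times,

$$z_{t+\ell}-z_t\le v\ell/8+H/\Lambda\qquad\text{for all }\ell\ge0. \tag{A.5}$$

**Removing the intercept.** Put $v_i=3v/8-2^{-i}v/4$ and $\varepsilon_i=4^{-i}H/\Lambda$. Suppose that from some time on,

$$z_{t+\ell}-z_t\le v_i\ell+\varepsilon_i\qquad\text{for all }\ell\ge0. \tag{A.6}$$

For $i=0$ this is (A.5). If $\varepsilon_i\le v/8$, then taking $\ell=1$ proves the lemma.

Otherwise, apply Lemma A.3 to the single line $v_{i+1}\ell$ on level $0$, with

$$P_1=2^{i+3}\varepsilon_i/v+1,\qquad P_2=\bar Z=\varepsilon_i.$$

Since $8\varepsilon_i/v>1$, we may take $P=O(2^i\varepsilon_i/v+\varepsilon_i)$. After $O(P\Lambda)=O(2^{-i}H/v+4^{-i}H)$ further rounds, the excess is at most $\varepsilon_i/4$. This is (A.6) for $i+1$.

The process stops after finitely many stages, and their lengths sum to $O(H/v+H)$. ∎

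## B Theoretical results about the lower bound

We prove Theorem 4.6. Constants are chosen in this order: a large integer $B$ in Section B.4, then a small $c_0>0$, then a large $\Lambda_0$. The constants in $O(\cdot)$ depend on none of them.

### B.1 Construction of the instance

Put

$$W=\big\lfloor c_0\sqrt\Lambda\min\{1,E^{-1/3}\}\big\rfloor,\qquad w=BW,\qquad N=W^2+8w,$$

$$\sigma=\frac{W^2}t,\qquad h=\frac D{32w},\qquad\mu=\sigma h=\frac{WD}{32Bt}.$$

Since $E\le\sqrt\Lambda$, we have $W\ge1$ for large $\Lambda_0$. The definitions then give

$$\mu\ge\frac{c_0}{64B}\min\{E,E^{2/3}\},\qquad W^2(1+\mu)\le2c_0^2\Lambda. \tag{B.1}$$

Let $\beta$ be a power of two with $100(1+\mu)\le\log\beta\le101(1+\mu)$. For small $c_0$, (B.1) and $\Lambda\le D$ imply

$$N\log\beta\le\frac\Lambda{100},\qquad\max\Big\{\sigma W,\ \frac\sigma\mu,\ \frac{\sigma t}D\Big\}\le64Bc_0^2. \tag{B.2}$$

The last three quantities can thus be made as small as needed. Also $\sigma\ge e^{-\Lambda/20}$.

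**Rows.** Let $n$ be the largest power of two not exceeding $e^\Lambda$. The instance is $n\times n$ with uniform weights. Put $q_i=\beta^{i-N}$ for $0\le i\le N$, put $q_{-1}=0$, and let $\bar a_i=q_i-q_{i-1}$. Split the rows into groups $0,\dots,N$, where group $i$ has $n\bar a_i$ rows. These sizes are integers by (B.2).

All iterates will be constant on groups, so we regard them as vectors indexed by $0,\dots,N$. Write $d_i(x)=x_i-x_{i+1}$ for $i<N$, and $d_N=0$. Choose $\bar x$ with

$$d_i(\bar x)=\begin{cases}h,&W^2+w-1\le i\le W^2+3w,\\0,&\text{otherwise.}\end{cases}$$

Then $\operatorname{osc}\bar x=(2w+2)h\le D/8$.

**Columns.** Column $j$ is placed at $s_j=j/n$. Cut $(0,1]$ at the points $q_i\sqrt\beta$, $0\le i\le N-2$, into consecutive intervals $I_0,\dots,I_{N-1}$. For $s\in I_i$, set

$$\pi_i(s)=\frac1{1+(s/q_i)^{1/\sigma}},\qquad\pi_{i+1}(s)=1-\pi_i(s),$$

and let all other $\pi_l(s)$ be zero.

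**Cost.** Let $\varepsilon=e^{-D/2}$. The entry of $K$ in a row of group $i$ and in column $j$ is proportional to

$$\frac{\pi_i(s_j)+\varepsilon}{\bar a_i\sum_l(\pi_l(s_j)+\varepsilon)e^{\bar x_l}}.$$

We normalize the largest entry to $1$ and set $C=-\eta\log K$. The range of $\log K$ is at most $(D/2+1)+\Lambda/100+D/8\le D$. The instance therefore belongs to $\mathcal I(D,L)$, and it does not depend on $\tau$.

The vector $K^\top e^{\bar x}$ is constant. Hence $y_0=0$ equals $Y(x_0)$ for a vector $x_0$ that differs from $\bar x$ by a constant. The recursion $x_{k+1}=\gamma S(x_k)$ and the relations (2) then hold from $k=0$ onward.

### B.2 Row sums and the Jacobian

The share of a column at position $s$ that goes to group $i$ is

$$p_i(s,x)=\frac{(\pi_i(s)+\varepsilon)e^{x_i}}{\sum_l(\pi_l(s)+\varepsilon)e^{x_l}}.$$

The mass of group $i$ is $\bar r_i(x)=n^{-1}\sum_jp_i(s_j,x)$, and $S(x)=x-\log(\bar r(x)/\bar a)$. The Jacobian of $S$ is the stochastic matrix

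$$J_{il}(x)=\frac1{n\bar r_i(x)}\sum_jp_i(s_j,x)\,p_l(s_j,x).$$

Define the convex set

$$\mathcal R=\big\{x:\ \operatorname{osc}x\le D/4,\ \ |\sigma d_i(x)|\le\tfrac18\log\beta\ \text{ for all }i\big\}.$$

**Lemma B.1.** *Let $x\in\mathcal R$, and put $Q_i=q_ie^{\sigma d_i(x)}$ and $Q_{-1}=0$. Then, for $0\le i\le N$,*

$$\bar r_i=(Q_i-Q_{i-1})(1+O(\sigma)).$$

*For $1\le i\le N-1$,*

$$\sum_l(l-i)J_{il}=\sigma+O(\sigma^2),\qquad\sum_l(l-i)^2J_{il}=O(\sigma).$$

*Proof.* Let $p^\circ$ denote the shares with $\varepsilon=0$. If $\operatorname{osc}x\le D/4$, then $\|p-p^\circ\|_1\le2(N+1)e^{-D/4}$.

Each $p_i^\circ$ is supported on at most two of the intervals and is monotone on each. So $p_i^\circ$ and $p_i^\circ p_l^\circ$ have total variation $O(1)$, and their Riemann sums have error $O(1/n)$. With $\zeta=Ne^{-\Lambda/4}$, we obtain

$$\bar r_i=\int_0^1p_i^\circ\,ds+O(\zeta),\qquad\bar r_iJ_{il}=\int_0^1p_i^\circ p_l^\circ\,ds+O(\zeta) \tag{B.3}$$

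whenever $\operatorname{osc}x\le D/4$. By (B.2), for large $\Lambda_0$,

$$N^4\beta^{N+1}\zeta\le\sigma^2. \tag{B.4}$$

Let $\xi$ be a standard logistic random variable. For $s\in I_i$, we have $p_i^\circ(s,x)=\mathbb P(s\le q_ie^{\sigma(d_i+\xi)})$. Let $\operatorname{clip}_i$ denote projection onto the closure of $I_i$. Then, for $i<N$,

$$F_i(d_i):=\sum_{l\le i}\int_0^1p_l^\circ\,ds=\mathbb E\operatorname{clip}_i\big(q_ie^{\sigma(d_i+\xi)}\big),\qquad F_i'(d_i)=\int_0^1p_i^\circ p_{i+1}^\circ\,ds.$$

Suppose $|\sigma d_i|\le\frac18\log\beta$. Then $[Q_i/e,\,eQ_i]\subset I_i$, so clipping requires $|\xi|>1/\sigma$. Both $\mathbb E|e^{\sigma\xi}-1|$ and $\mathbb P(|\xi|>1/\sigma)$ are $O(\sigma)$. Therefore

$$F_i(d_i)=Q_i(1+O(\sigma)),\qquad F_i'(d_i)=\sigma Q_i(1+O(\sigma)). \tag{B.5}$$

On $\mathcal R$ we have $Q_{i-1}\le Q_i/2$ and $Q_i\ge\beta^{-N-1}$. The formula for $\bar r_i$ now follows from (B.3)–(B.5), with $F_N=Q_N=1$.

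Finally, $p_i^\circ p_l^\circ=0$ when $|i-l|\ge2$. Up to an error $O(\sigma^2)$, the two moments are thus $(F_i'-F_{i-1}')/\bar r_i$ and $(F_i'+F_{i-1}')/\bar r_i$. Substituting (B.5) gives the claim. ∎

### B.3 The trajectory remains in $\mathcal R$

We have $x_0\in\mathcal R$, because $\sigma h=\mu$. Put $f=\log(\bar r(x_0)/\bar a)$. Each $\sigma d_i(x_0)$ is $0$ or $\mu$, and $\beta-1\ge e^\mu$. Lemma B.1 therefore gives, up to errors $O(\sigma)$,

$$-\mu\le f_i\le2\mu\ \text{ for all }i,\qquad f_i=\begin{cases}\mu,&W^2+w\le i\le W^2+3w,\\0,&i\ge W^2+5w.\end{cases} \tag{B.6}$$

Since $g_0=-f-\rho S(x_0)$, the relations (2) show that for all $k$,

$$G_k\le4\mu+2\rho D\le\tfrac1{25}\log\beta.$$

Lemma B.1 at $x=0$ gives $\operatorname{osc}S(0)=O(\sigma)$. By nonexpansiveness, $\operatorname{osc}x_{k+1}\le\operatorname{osc}x_k+O(\sigma)$. By (B.2), it follows that $\operatorname{osc}x_k\le D/4$ for $k\le t$.

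The bound on $G_k$ places $\sum_{l\le i}\bar r_l(x_k)$ between $q_i\beta^{-1/25}$ and $q_i\beta^{1/25}$. By (B.3), this sum equals $F_i(d_i(x_k))+O(N\zeta)$. The function $F_i$ is increasing. By (B.5), its values at $\sigma d_i=\pm\frac18\log\beta$ are $q_i\beta^{\pm1/8}(1+O(\sigma))$. In view of (B.4), this forces $|\sigma d_i(x_k)|\le\frac18\log\beta$.

Hence $x_0,\dots,x_t\in\mathcal R$.

### B.4 Propagation of the error

Let $\bar J_k$ be the average of $J$ along the segment from $x_k$ to $x_{k+1}$, for $k<t$. By convexity of $\mathcal R$, these stochastic matrices satisfy the moment estimates of Lemma B.1. Moreover,

$$g_t=\gamma^t\,\bar J_{t-1}\cdots\bar J_0\,g_0.$$

Let $\Xi_0,\dots,\Xi_t$ be the Markov chain with successive transition matrices $\bar J_{t-1},\dots,\bar J_0$. Stop it when it leaves $\{1,\dots,N-1\}$. Up to the stopping time, $\Xi_k-\Xi_0-\sigma k$ is the sum of two terms:

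- a martingale with variance $O(\sigma t)=O(W^2)$;
- a drift error of size $O(\sigma^2t)=O(\sigma W^2)=O(W)$.

By Kolmogorov's maximal inequality, we can fix the absolute constant $B$ so that, with probability at least $0.99$,

$$|\Xi_k-\Xi_0-\sigma k|\le w$$

for every $k\le t$ up to and including the stopping time.

Take $\Xi_0=2w$ or $\Xi_0=6w$. On this event the chain stays in $[w,W^2+7w]\subset[1,N-1]$, so it is never stopped. It ends within $w$ of $\Xi_0+W^2$. By (B.6) and (B.2),

$$\mathbb E[f_{\Xi_t}\mid\Xi_0=2w]-\mathbb E[f_{\Xi_t}\mid\Xi_0=6w]\ge0.98\mu-0.02\mu-O(\sigma)\ge\frac\mu2.$$

Stochastic matrices do not increase oscillation, and $\operatorname{osc}(g_0+f)\le\rho D$. Therefore $\operatorname{osc}g_t\ge\gamma^t\mu/2-\rho D$. For $1\le s\le t$, (2) gives

$$G_s\ge\operatorname{osc}g_s-\rho D\ge\operatorname{osc}g_t-\rho D\ge\gamma^t\mu/2-2\rho D.$$

Together with (B.1), this proves Theorem 4.6 with $c_2=c_0/(128B)$. ∎
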